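\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mbr}{\mathcal{M}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\rsat}{\textbf{RSAT}}
\newcommand{\lp}{\mathsf{p}}
\newcommand{\lv}{\mathsf{v}}
\newcommand{\ld}{\mathsf{d}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\sh}[1]{\textsf{#1}}

\begin{document}

\begin{frontmatter}

\title{Incomplete Networks of Cardinal Directions between Extended Objects: Hardness on Fans and Two Dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Li proved that consistency is NP-hard for possibly incomplete networks of basic constraints in the cardinal direction calculus (CDC) of Goyal and Egenhofer. We prove that it remains NP-hard when the constraint graph is a \textit{fan}, that is, a path together with one vertex adjacent to all of it. Hardness thus begins at treewidth two. For minor-closed classes of constraint graphs this is the only obstruction: on every such class that omits a fan, consistency is decidable in cubic time. Both results hold for connected and for possibly disconnected regions. For connected regions we also classify every set of basic relations that contains `north' and `east'. The problem is in P if the set lies in one of eighteen explicit classes, and is NP-complete otherwise.
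\end{abstract}

\end{frontmatter}

\section{Introduction}
The direction from one country or lake to another is seldom a single compass point, since one object may stretch around several sides of the other. The \textit{cardinal direction calculus} (CDC), due to Goyal and Egenhofer \cite{GoyalE97} and formalized by Skiadopoulos and Koubarakis \cite{SK04}, takes this into account. The bounding box of a reference object divides the plane into nine tiles, and a basic relation lists the tiles that a primary object enters. There are 218 basic relations between connected regions. The variant CDC$_d$ for possibly disconnected regions has 511 \cite{SK05}.

A network of constraints is \textit{consistent} if some regions satisfy all its constraints. For a set $\mathcal S$ of basic relations, $\rsat(\mathcal S\cup\{\ast\})$ denotes the problem of deciding consistency when each ordered pair of variables either carries a relation from $\mathcal S$ or is unspecified. Liu et al.\ \cite{Liu+2010} decided the consistency of \textit{complete} basic networks in cubic time. Liu and Li \cite{LiuLi} then proved that $\rsat(\mathcal B_{dir}\cup\{\ast\})$ is NP-complete, where $\mathcal B_{dir}$ is the set of all basic relations. Izmirlioglu and Erdem later gave answer set encodings of the problem and extended the NP-completeness result to three dimensions \cite{IE18,IE20}. These results leave open which constraint graphs and which relations cause the hardness.

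For constraint graphs, experience with other calculi points to treewidth. Networks of bounded treewidth are tractable over every $\omega$-categorical structure \cite{BD13}. Huang, Li and Renz \cite{HLR13} proved such tractability under an amalgamation condition satisfied by the Interval Algebra, the Rectangle Algebra and RCC8, and Dabrowski et al.\ \cite{DJOO} obtained fixed-parameter algorithms. (The calculus called CDC in \cite{DJOO,BJMMS} is a different one, whose objects are points.)

This paper shows that the CDC behaves differently. Consistency of basic networks is NP-complete even when the constraint graph is a fan (Theorem~\ref{thm:fan}). Fans are outerplanar and have pathwidth two. Conversely, on every minor-closed class of graphs that omits some fan, the problem is solvable in cubic time (Theorem~\ref{thm:minor}). This settles the complexity on all minor-closed classes, for both the CDC and CDC$_d$.

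For relations, the known tractable case is that of the 36 rectangular relations, which reduce to inequalities between coordinates; see Navarrete et al.\ \cite{NMSC13}. We classify all sets $\mathcal S\subseteq\mathcal B_{dir}$ that contain the single-tile relations $N$ and $E$ (Theorem~\ref{thm:relations}). Unless $\mathrm P=\mathrm{NP}$, exactly eighteen of these sets are maximal tractable. The rectangular relations form one of them, and the largest have 62 members.

As in the gap condition of \cite{LiuLi} and the examples of \cite{Liu+2010}, our reduction for fans keeps a region out of a chain of overlapping obstacles. The new ingredient is counting. The chain bounds the number of times a single region can alternate between peaks and valleys. Distant parts of the path can then address the same valley by counting alternations, although no constraint joins them. The algorithm discards interchangeable subnetworks, a technique familiar from graphs of bounded treedepth \cite{NO12}. The work lies in finding such subnetworks with few outgoing edges. The classification of relations asks whether the two coordinates can be treated independently. This question also governs the classification of Bodirsky et al.\ \cite{BJMMS} for products of linear orders.

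Section~2 fixes the definitions, and Section~3 expresses comparisons of coordinates in the CDC. Section~4 gives the reduction and Section~5 the algorithm. Section~6 classifies sets of relations. Section~7 treats CDC$_d$, and Section~8 concludes. Table~\ref{tab:notations} lists the main notations.

\begin{table}[htb]
\centering
\begin{tabular}{cl}
Notation & Meaning\\ \hline\hline
$x^\pm(a),y^\pm(a)$ & the endpoints of the projections of region $a$\\
$\mbr(a)$ & the minimum bounding rectangle (mbr) of $a$\\
$[\chi_1,\dots,\chi_k]$ & the relation consisting of all tiles \emph{except} $\chi_1,\dots,\chi_k$\\
$F_k$ & the fan whose path has $k$ vertices\\
$\net_\phi$ & the network constructed from a 3-SAT instance $\phi$\\
$\partial C$ & the vertices outside $C$ with a neighbour in $C$\\
$e(C)$ & the number of edges between $C$ and $\partial C$
\end{tabular}
\caption{Notations.}\label{tab:notations}
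\end{table}

\section{Cardinal Direction Calculus: Definitions and Basic Facts}
A \emph{region} is a nonempty bounded regular closed subset of the plane. It is \emph{connected} if its interior is connected. Until Section~7, variables range over connected regions. The smallest axis-parallel rectangle containing a region $a$ is its \emph{mbr}
\[
\mbr(a)=[x^-(a),x^+(a)]\times[y^-(a),y^+(a)].
\]
The two factors are the \emph{projections} of $a$. The lines through the edges of $\mbr(b)$ divide the plane into nine closed \emph{tiles}, named $NW$, $N$, $NE$, $W$, $O$, $E$, $SW$, $S$, $SE$.

\begin{dfn}
For a set $\delta$ of tile names, $a\ \delta\ b$ means that the interior $a^\circ$ meets exactly the tiles of $b$ named in $\delta$. Here $a$ is the \emph{primary} and $b$ the \emph{reference} object. The \emph{basic relations} are the sets $\delta$ that occur, namely the nonempty sets of tiles that are connected through common edges.
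\end{dfn}

A \emph{basic network} is a finite set of constraints $u\ \delta\ v$, with $u\ne v$ and $\delta$ basic, at most one for each ordered pair. Its \emph{constraint graph} joins two variables if they are constrained in either direction. The \emph{fan} $F_k$ consists of a path on $k$ vertices and a \emph{hub} adjacent to all of them.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
Columns occupied by $\delta$ & Inequalities\\ \hline
west & $x^+(u)\le x^-(v)$\\
middle & $x^-(v)\le x^-(u)<x^+(u)\le x^+(v)$\\
east & $x^+(v)\le x^-(u)$\\
west, middle & $x^-(u)<x^-(v)<x^+(u)\le x^+(v)$\\
middle, east & $x^-(v)\le x^-(u)<x^+(v)<x^+(u)$\\
all three & $x^-(u)<x^-(v)<x^+(v)<x^+(u)$\\ \hline
\end{tabular}
\caption{Box inequalities of $u\ \delta\ v$. Rows give the analogous inequalities in $y$.}\label{tab:box}
\end{table}

We use three elementary facts; see \cite{Liu+2010}.
\begin{itemize}
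\item[(F1)] The direction of $u$ to $v$ occupies the same rows and columns as $\delta$ if and only if the \emph{box inequalities} of Table~\ref{tab:box} hold. Call $\delta$ \emph{rectangular} if it is the product of its rows and its columns. A rectangular constraint between rectangles is equivalent to its box inequalities.
\item[(F2)] The \emph{order type} of a tuple of rectangles records all comparisons between their $x$-endpoints and between their $y$-endpoints. Two tuples of the same order type are related by a map $(x,y)\mapsto(f(x),g(y))$, where $f,g$ are increasing bijections of $\mathbb R$. Such maps preserve all basic relations.
\item[(F3)] The lines through the edges of finitely many mbrs form a grid. Replacing one of the regions by the union of the grid cells that its interior meets preserves its mbr, its connectedness and its directions to the others.
\end{itemize}
By (F2) and (F3), a consistent network has a solution on a grid of polynomial size. So all consistency problems below are in NP.

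\section{Defining Comparisons of Coordinates in the CDC}
Following \cite{LiuLi}, we use auxiliary variables to express conditions that are not CDC relations. We say that a network \emph{defines} a condition on $u,v$ if every solution satisfies the condition, and any two rectangles satisfying the condition extend to a solution by rectangles. Auxiliary variables are always fresh.

\begin{prop}\label{prop:link}
Let $e$ be an $x$-endpoint of $u$ and $e'$ an $x$-endpoint of $v$. The condition $y^+(u)=y^+(v)$, together with any of the optional conditions
\[
y^-(u)=y^-(v),\qquad e<e',
\]
is defined by a basic network whose graph is a path $u,w,w',v$. The rectangles $w,w'$ can be chosen in any open rectangle that contains $u$ and $v$.
\end{prop}
\begin{proof}
By Table~\ref{tab:box}, rectangular constraints in both directions between two variables can state that their $x$-projections are equal, or that one lies in the interior of the other, or that one ends no later than the other begins. At the same time they can state that the $y$-projections are equal, or that they have the same top and a specified one is strictly longer.

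Require $w,w'$ to have equal $y$-projections. If $y^-(u)=y^-(v)$ is wanted, require this projection to equal those of $u$ and $v$. Otherwise require it to have the same top as each and to be strictly longer.

Suppose $e<e'$ is wanted. Require the $x$-projection of $w$ to lie in the interior of that of $u$ if $e=x^-(u)$, and to contain it in its interior if $e=x^+(u)$. In both cases $e<x^+(w)$, and the difference can be arbitrarily small. Symmetrically, force $x^-(w')<e'$. Finally require $x^+(w)\le x^-(w')$. If $e<e'$ is not wanted, require $w,w'$ to have a common $x$-projection containing those of $u,v$ in its interior. In every case $w,w'$ need to extend only arbitrarily little beyond $\mbr(u\cup v)$.
\end{proof}

We call such a network a \emph{link}. The next proposition is needed in Section~6.

\begin{prop}\label{prop:ineq}
Every strict inequality between an $x$-endpoint of $u$ and an $x$-endpoint of $v$ is defined by a network over $\{N,E\}$. The same holds for $y$-endpoints.
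\end{prop}
\begin{proof}
The network $\{w\ N\ u,\ w'\ N\ v,\ w'\ E\ w\}$ implies $x^-(u)<x^+(v)$. Conversely, if this inequality holds, take narrow rectangles $w,w'$ with a common $y$-projection, high above the left end of $u$ and the right end of $v$. To have $x^+(u)$ on the left, introduce $u'$ with $u'\ E\ u$ and use $x^-(u')$. To have $x^-(v)$ on the right, introduce $v'$ with $v\ E\ v'$ and use $x^+(v')$. For $y$-endpoints, exchange $N$ and $E$.
\end{proof}

\section{Consistency Checking on Fans}
Let $\phi$ be a 3-SAT instance with three literals per clause. Number its literal occurrences $1,\dots,n$ so that each clause consists of three consecutive occurrences. A \emph{conflict} is a pair $a<c$ of complementary occurrences. As in the usual reduction to the clique problem, $\phi$ is satisfiable if and only if some set of occurrences meets every clause and contains no conflict.

The hub of our network is a variable $z$. It helps to picture $z$ as a horizontal bar with peaks $0,\dots,n$ above it, and with a valley $i$ hanging below it between peaks $i-1$ and $i$. The deep valleys will be the chosen occurrences. All other variables lie on the path. Recall that $[\chi_1,\dots,\chi_k]$ consists of all tiles except those listed.

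\subsection{CDC Constraints That Bound the Number of Peaks}
\begin{dfn}
The \emph{ruler} is a sequence of variables $g_0,r_0,r_1,\dots,r_{2n}$, with the constraints
\begin{gather*}
z\ [NW,W,NE,E]\ g_0,\qquad z\ [NW,S]\ r_0,\qquad z\ [NE,S]\ r_{2n},\\
z\ [N]\ r_j\quad(j\text{ odd}),\qquad z\ [S]\ r_j\quad(j\text{ even},\ 0<j<2n).
\end{gather*}
Consecutive variables are joined by links. The links require equal $y$-projections, and $x^-(r_{j+1})<x^+(r_j)$ for $0\le j<2n$.
\end{dfn}

Consider a solution of the ruler, and put $\tau=y^+(g_0)$. Since $z$ is compact, it contains points $(x^-(z),\lambda)$ and $(x^+(z),\rho)$. Fix such points and define
\begin{align*}
P&=\{x:(x,y)\in z^\circ\text{ for some }y>\tau\},\\
V&=\{x:(x,y)\in z^\circ\text{ for some }y<\lambda\},\\
D&=\{x:(x,y)\in z^\circ\text{ for some }y<\rho\}.
\end{align*}
These sets stand for peaks, valleys and deep valleys.

The heights $\lambda$ and $\rho$ can be consulted anywhere on the path. Suppose the relation of $z$ to a variable $g$ has exactly one tile in the west column. Then $x^-(z)<x^-(g)$, and all interior points of $z$ close to $(x^-(z),\lambda)$ lie in that tile. Since $z$ is regular closed,
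\begin{equation}\label{eq:west}
y^-(g)\le\lambda\ \text{ if the tile is }W,\qquad y^-(g)\ge\lambda\ \text{ if it is }SW.
\end{equation}
Likewise, if there is exactly one tile in the east column, then
\begin{equation}\label{eq:east}
y^-(g)\le\rho\ \text{ if the tile is }E,\qquad y^-(g)\ge\rho\ \text{ if it is }SE.
\end{equation}

\begin{prop}\label{prop:ruler}
For every solution of the ruler there is a nondecreasing function $\iota:\mathbb R\to\{-1,0,\dots,2n+1\}$ that is even on $P$ and odd on $V\cup D$.
\end{prop}
\begin{proof}
Let $J_j=(x^-(r_j),x^+(r_j))$. For odd $j$, the interval $J_j$ misses $P$. Applying \eqref{eq:west} and \eqref{eq:east} to $g_0$ gives $y^-(r_j)\ge\max(\lambda,\rho)$. So for even $j$, the interval $J_j$ misses $V\cup D$. The constraints on $r_0$ and $r_{2n}$ show that $P$ is a nonempty subset of $J=(x^-(r_0),x^+(r_{2n}))$.

Let $\iota$ be $-1$ to the left of $J$ and $2n+1$ to the right of $J$. For $x\in J$ let $\iota(x)$ be the least $j$ with $x<x^+(r_j)$. This function is nondecreasing. If $x\in J$ and $\iota(x)=j$, then $x\in J_j$. This is immediate for $j=0$, and for $j>0$ we have $x\ge x^+(r_{j-1})>x^-(r_j)$. The assertions about parity follow.
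\end{proof}

\subsection{CDC Constraints for Clauses and Conflicts}
We describe walks along $z$ by words. The letters $\lp,\lv,\ld$ mean `move right to a peak', `to a valley' and `to a deep valley'. The letter $\lb$ permits a move back that crosses no deep valley.

Each letter of a word is represented by a variable, its \emph{probe}. The two $x$-endpoints of a probe are called its \emph{entry} and \emph{exit}. Each letter other than $\lp$ also has a second variable, its \emph{gauge}, with a distinguished $x$-endpoint called the \emph{port}. Table~\ref{tab:probes} specifies these endpoints and the constraints from $z$.

\begin{table}[htb]
\centering
\begin{tabular}{|c|ccc|cc|}\hline
Letter & $z$ to the probe & Entry & Exit & $z$ to the gauge & Port\\ \hline
$\lp$ & $[S]$ & $x^-$ & $x^+$ & -- & --\\
$\lv$ & $[N]$ & $x^-$ & $x^+$ & $[NW,SW]$ & $x^+$\\
$\ld$ & $[N]$ & $x^-$ & $x^+$ & $[NE,SE]$ & $x^-$\\
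$\lb$ & $[S]$ & $x^+$ & $x^-$ & $[NE,E]$ & $x^-$\\ \hline
\end{tabular}
\caption{Probes and gauges.}\label{tab:probes}
\end{table}

\begin{dfn}
The \emph{chain} of a word beginning with $\lp$ consists of its probes and gauges, with the constraints of Table~\ref{tab:probes} and the following links for consecutive probes $s,s'$. If $s'$ is a $\lp$-probe, a link requires $\mathrm{exit}(s)<\mathrm{entry}(s')$. Otherwise let $g$ be the gauge of $s'$. One link requires $\mathrm{exit}(s)<\mathrm{port}(g)$, and another requires $\mathrm{port}(g)<\mathrm{entry}(s')$ and $y^-(g)=y^-(s')$.
\end{dfn}

The word of the clause with occurrences $a,a+1,a+2$ is
\begin{equation}\label{eq:clause}
\lp(\lv\lp)^{a-1}\ \ld\ \lp(\lv\lp)^{n-a-2}.
\end{equation}
The word of a conflict $a<c$ is
\begin{equation}\label{eq:conflict}
\lp(\lv\lp)^{a}\ \lb\ \lp(\lv\lp)^{c-a}\ \lb\ \lp(\lv\lp)^{n-c+1}.
\end{equation}
The latter asks for $n+1$ valleys, so one of its two backward moves has to regain a valley.

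\begin{dfn}
To form $\net_\phi$, list the ruler and the chains of all clauses and conflicts. Join the last variable of each to the first variable of the next by a link with no optional condition. Then add $u\ O\ z$ for every variable $u\neq z$, including the auxiliary variables of the links.
\end{dfn}

All relations used are basic. The constraint graph of $\net_\phi$ is a fan with hub $z$ and $O(n^3)$ vertices.

\begin{lemma}\label{lem:sound}
If $\net_\phi$ is consistent, then $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
Fix a solution, and take $\iota$ from Proposition~\ref{prop:ruler}. The links force $y^+(u)=\tau$ for all $u\ne z$. By \eqref{eq:west} and \eqref{eq:east}, a $\lv$-probe has $y^-\le\lambda$, a $\ld$-probe has $y^-\le\rho$, and a $\lb$-probe has $y^-\ge\rho$.

The interior of $z$ meets the $N$-tile of each $\lp$-probe and the $S$-tile of each $\lv$- or $\ld$-probe. So the $x$-projection of a $\lp$-, $\lv$- or $\ld$-probe contains a point of $P$, $V$ or $D$, respectively. Choose one as the \emph{mark} of the probe, and call its $\iota$-value the \emph{index} of the probe. Marks increase along any part of a word that contains no $\lb$. The index of a $\lp$-probe is even and lies between $0$ and $2n$, and it increases by at least two across each factor $\lp\lv\lp$.

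Call an occurrence $i$ \emph{chosen} if $\iota(\xi)=2i-1$ for some $\xi\in D$. In \eqref{eq:clause}, the probe before $\ld$ has index at least $2a-2$. The probe after $\ld$ has index at most $2n-2(n-a-2)=2a+4$. The index of the $\ld$-probe is odd and lies between these. Hence one of $a,a+1,a+2$ is chosen.

Next consider a factor $\lp\lb\lp$, with middle probe $s$ and with marks $x,x'$ in this order. The links give $x<x^+(s)$ and $x^-(s)<x'$. As $z^\circ$ misses the $S$-tile of $s$, the $x$-projection of $s$ misses $D$. So no $\xi\in D$ satisfies $x'<\xi<x$. Since $\iota(x')$ is even, it follows that
\[
i\text{ is chosen and }\iota(x)\ge2i\quad\Longrightarrow\quad\iota(x')\ge2i.
\]

Suppose both members of a conflict $a<c$ are chosen. In \eqref{eq:conflict}, the index is at least $2a$ just before the first $\lb$, and therefore also just after it. It is then at least $2c$ just before the second $\lb$, and also just after it. The last probe has index at least $2c+2(n-c+1)=2n+2$, which is impossible. Thus the chosen occurrences meet every clause and contain no conflict.
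\end{proof}

\begin{lemma}\label{lem:complete}
If $\phi$ is satisfiable, then $\net_\phi$ has a solution in which $z$ is a simple polygon and all other variables are rectangles.
\end{lemma}
\begin{proof}
Choose a set of occurrences that meets every clause and contains no conflict. Let $z$ be the union of
\begin{itemize}
\item the bar $[-2,4n+3]\times[5,6]$;
\item the peaks $[4i,4i+1]\times[6,7]$ for $0\le i\le n$;
\item the valleys $[4i-2,4i-1]\times[h_i,5]$ for $0\le i\le n+1$, where $h_i=1$ if $i$ is chosen or $i\in\{0,n+1\}$, and $h_i=3$ otherwise;
\item the arms $[-4,-2]\times[4,5]$ and $[4n+3,4n+5]\times[2,3]$.
\end{itemize}
Put $g_0=[-3,4n+4]\times[5,6]$ and $r_j=[2j-0.7,2j+1.7]\times[5,6]$. Only the arms extend to the west and east of $g_0$. Among the peaks and valleys, $r_{2i}$ meets only peak $i$, and $r_{2i-1}$ meets only valley $i$. The constraints of the ruler therefore hold.

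We now assign the $\lp$-probes, in order, to peaks. In \eqref{eq:clause} use the peaks $0,\dots,a-1$ and $a+2,\dots,n$, and assign the $\ld$-probe to a chosen valley among $a,a+1,a+2$. In \eqref{eq:conflict} use
\[
\begin{array}{llll}
0,\dots,a;& a-1,\dots,c-1;& c-1,\dots,n&\text{if $a$ is not chosen},\\
0,\dots,a;& a,\dots,c;& c-1,\dots,n&\text{otherwise}.
\end{array}
\]
In the second case $c$ is not chosen. So each $\lb$ leads from a peak $i$ to a peak $i'$, where either $i'=i$, or $i'=i-1$ and $h_i=3$. Assign each $\lv$-probe to the valley between the peaks of its neighbours. The probes are the following rectangles:
\[
\begin{array}{ll}
\lp\text{ at peak }i: & [4i+0.4,\,4i+0.6]\times[5,6],\\
\lv\text{ at valley }i: & [4i-1.6,\,4i-1.4]\times[4,6],\\
\ld\text{ at valley }i: & [4i-1.6,\,4i-1.4]\times[2,6],\\
\lb\text{ from peak $i$ to peak $i'$}: & [4i'+0.2,\,4i+0.8]\times[3,6].
\end{array}
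\]
On each side of a probe lie part of a peak, part of the bar, and a valley reaching height $1$. So $z^\circ$ meets all six tiles in its west and east columns. In the middle column it meets exactly $N,O$ for $\lp$ and $\lb$, and exactly $O,S$ for $\lv$ and $\ld$.

Every gauge follows a $\lp$-probe, say at peak $i$. Give it the $y$-projection of its own probe. Give it the $x$-projection $[-3,4i+0.7]$ for $\lv$, and $[4i+0.7,4n+4]$ for $\ld$ and $\lb$. One outer column of the gauge contains only part of an arm, which lies in tile $W$, $E$ or $SE$, respectively. Each of the other two columns contains part of peak $i$, part of the bar, and one of the valleys $0,n+1$. This gives the relations of Table~\ref{tab:probes}.

These rectangles satisfy the conditions of all links and lie in the interior of $\mbr(z)$. Proposition~\ref{prop:link} supplies the auxiliary rectangles inside $\mbr(z)$, so the constraints $u\ O\ z$ hold too.
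\end{proof}

The network $\net_\phi$ can be written down in polynomial time. The two lemmas therefore give our first result.

\begin{thm}\label{thm:fan}
Consistency of basic CDC networks is NP-complete even when the constraint graph is a fan.
\end{thm}

\section{Consistency Checking without Large Fan Minors}
Fix $k\ge2$, and let $G$ be a constraint graph with no $F_k$ minor. Since $F_k$ is planar, the treewidth of $G$ is at most some constant $w=w(k)\ge1$ \cite{RS86}; see \cite{CHJM} for recent work on excluded fans. A tree decomposition of width at most $w$ can be found in linear time \cite{Bod96}. We first handle variables of bounded degree, and then show how to reduce the degrees.

\subsection{Subnetworks of Bounded Degree}
\begin{prop}\label{prop:dp}
Fix $\Delta$ and $s$. Let $C$ be a set of variables of degree at most $\Delta$ in $G$, and let $\bar u$ be a tuple of at most $s$ variables. In time linear in the size of $G$ one can compute all order types taken by the mbrs of $\bar u$ in assignments that satisfy every constraint whose primary variable is in $C$.
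\end{prop}
\begin{proof}
A constraint depends on its reference object only through the mbr. So once all mbrs are fixed, the regions can be chosen independently. Each $v\in C$ imposes one condition on the mbrs of $v$ and its neighbours: some region with the prescribed mbr must satisfy the constraints with primary variable $v$. By (F2) and (F3), this condition depends only on the order type and can be tested in constant time.

Add to each bag of a rooted tree decomposition the variables of $\bar u$ and the neighbours of those members that lie in $C$. The result is a tree decomposition of bounded width, and the variables of each condition occur together in some bag. Work upwards from the leaves, as in \cite{DJOO}. Keep an order type of a bag if it satisfies the conditions within that bag and, for each child, agrees on the shared variables with a type kept there. By (F2), assignments for the subtrees of the children can be moved to agree with any realization of this type. So the kept types are exactly those that extend to the subtree. The root gives the answer.
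\end{proof}

\subsection{Finding Interchangeable Subnetworks}
Root a tree decomposition of width at most $w$, and order the vertices by the depth of their highest bag, breaking ties arbitrarily.

\begin{dfn}
The components of $G$ are \emph{pieces}. The first vertex of a piece is its \emph{root}. The components left when the root is deleted from a piece are again pieces, called its \emph{children}. Two children $C,C'$ of one piece are \emph{twins} if $\partial C=\partial C'$.
\end{dfn}

Every vertex $y$ is the root of exactly one piece $C_y$. The bags meeting $C_y$ form a subtree whose top is the highest bag of $y$. Each vertex of $\partial C_y$ occurs in this subtree and precedes $y$, so it belongs to that bag. Hence $|\partial C_y|\le w$. A child $C$ of $C_y$ has $y\in\partial C\subseteq\partial C_y\cup\{y\}$. So the children of a piece fall into at most $2^w$ classes of twins.

\begin{lemma}\label{lem:twins}
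Let $h(t)=(2^wt+w+1)^k$. If a vertex $u$ outside a piece $C$ has more than $h(t)$ neighbours in $C$, then $C$ properly contains $t$ pairwise twin pieces adjacent to $u$.
\end{lemma}
\begin{proof}
Suppose not. For each $y\in C$ and each child of $C_y$, select one edge from $y$ into that child. The selected edges form a spanning tree of $C$. At most $w$ of them leave any piece $C_y$, since each vertex of $\partial C_y$ contributes at most one. Let $T$ be the smallest subtree containing all neighbours of $u$ in $C$. Its leaves are adjacent to $u$.

Extend each edge of $T$ at a vertex $y$ to a path from $y$ to a leaf. These paths share only $y$, so at most $w$ of them leave $C_y$. The others end in distinct children of $C_y$, each adjacent to $u$. By assumption there are fewer than $2^wt$ such children. Thus $T$ has maximum degree at most $2^wt+w$.

Suppress the vertices of degree two in $T$ that are not adjacent to $u$. The resulting tree has more than $h(t)$ vertices, so it contains a path on $k$ vertices. Each vertex of this path is adjacent to $u$ or has a side branch leading to a neighbour of $u$. Contracting these branches into $u$ gives an $F_k$ minor, a contradiction.
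\end{proof}

\begin{lemma}\label{lem:nested}
There are no pieces $C_0\supsetneq C_1\supsetneq\dots\supsetneq C_{2k}$ such that, for every $i\ge1$, the piece $C_i$ has at least three twins and $\partial C_{i-1}\cap\partial C_i\neq\varnothing$.
\end{lemma}
\begin{proof}
Suppose there are. Write $K_i=\partial C_i$, and let $A_i,B_i,R_i$ be three twins of $C_i$. They lie in $C_{i-1}\setminus C_i$, are pairwise disjoint, and meet no $K_j$. For $i\ge1$, the set $K_i$ contains the root of the parent of $C_i$, which is in $C_{i-1}$. It also contains a vertex of $K_{i-1}$, so $|K_i|\ge2$. Since the pieces are nested,
\begin{equation}\label{eq:interval}
v\notin C_i,\ v\in K_j,\ j\ge i\quad\Longrightarrow\quad v\in K_i\cap K_{i+1}\cap\dots\cap K_j .
\end{equation}

We grow two disjoint paths, each at one end, called its \emph{tip}. At stage $i$ the following will hold.
\begin{itemize}
\item[(a)] Both tips are in $K_i$, and the paths avoid $C_i$, $B_i$ and every $R_j$.
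\item[(b)] For every $j>i$, if the paths meet $K_j$, then some tip is in $K_j$.
\end{itemize}
At stage $1$ the paths are two distinct vertices of $K_1$.

Consider stage $i<2k$. If neither tip is in $K_{i+1}$, then the paths miss every $K_j$ with $j>i$, by (b) and \eqref{eq:interval}. In that case first extend one path through $B_i$ to a vertex of $K_i\cap K_{i+1}$. This preserves (b). Now both tips are in $K_i$ and at least one is in $K_{i+1}$. By \eqref{eq:interval} we can name them $p,q$ so that $p\in K_j$ implies $q\in K_j$ for all $j>i$. In particular $q\in K_{i+1}$.

Extend the path ending at $p$, inside $C_i$, to a vertex $v_i\in K_{i+1}\cap C_i$. If $p\in K_{i+1}$, go through $A_{i+1}$. Otherwise follow a path from $p$ through $C_i$ towards $K_{i+1}\cap C_i$, and stop at its first vertex in $K_{i+1}$. Such a path enters neither $C_{i+1}$ nor its twins, because $K_{i+1}$ is their neighbourhood. In both cases (a) holds at stage $i+1$. The new inner vertices are outside $C_{i+1}\cup K_{i+1}$, so they lie in no later $K_j$. Together with the choice of $q$, this gives (b).

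The vertices $v_i\in C_i\setminus C_{i+1}$, for $1\le i<2k$, are distinct. Each is joined through $R_{i+1}$ to the path on which it does not lie. One path contains $k$ of them. Contracting the other path and the corresponding sets $R_{i+1}$ to a hub gives an $F_k$ minor, a contradiction.
\end{proof}

\begin{prop}\label{prop:reduce}
For every function $f:\mathbb N\to\mathbb N$ there is a number $\Delta$, depending only on $f$ and $k$, with the following property. Call a piece \emph{light} if all its vertices have degree at most $\Delta$ in $G$. If $G$ has a vertex of degree greater than $\Delta$, then for some $d\le\Delta$ there are more than $f(d)$ pairwise twin light pieces $C$ with $e(C)\le d$.
\end{prop}
\begin{proof}
Put $d_{2k}=1$ and $d_i=w\,h(f(d_{i+1})+4)$ for $0\le i<2k$. Let $\Delta$ be the maximum of all $d_i$ and $w+2^wf(d_0)d_0$. Suppose there is no family of twins as stated.

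Let $i<2k$, and let $C_i$ be a light piece with $e(C_i)>d_i$. Some $u\in\partial C_i$ has more than $h(f(d_{i+1})+4)$ neighbours in $C_i$. By Lemma~\ref{lem:twins}, $C_i$ properly contains $f(d_{i+1})+4$ pairwise twin pieces adjacent to $u$. They are light, so one of them, $C_{i+1}$, has $e(C_{i+1})>d_{i+1}$. Iterating from $i=0$ would contradict Lemma~\ref{lem:nested}. Hence every light piece $C$ has $e(C)\le d_0$.

Take a minimal piece that is not light. Its children are light, so its root has degree greater than $\Delta$. But it has at most $2^wf(d_0)$ children, each sending at most $d_0$ edges to the root, and the root has at most $w$ other neighbours. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:minor}
Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ omits some fan, then consistency of basic CDC networks with $n$ variables and constraint graph in $\mathcal G$ is decidable in time $O(n^3)$, with a constant depending on $\mathcal G$. Otherwise the problem is NP-complete.
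\end{thm}
\begin{proof}
The second assertion follows from Theorem~\ref{thm:fan}. Suppose $F_k\notin\mathcal G$.

For a piece $C$, list $\partial C$ in the vertex order, and list the edges leaving $C$ as $z_1c_1,\dots,z_ec_e$ with $c_i\in C$. The \emph{signature} of $C$ consists of
\begin{itemize}
\item for each $i$, the position of $z_i$ in $\partial C$, and the relation imposed from $z_i$ to $c_i$, if any;
\item the set of order types taken by the mbrs of $(\partial C,c_1,\dots,c_e)$ in assignments that satisfy every constraint whose primary variable is in $C$.
\end{itemize}
The number of signatures with $e\le d$ is at most some $f(d)$ that depends only on $d$ and $w$. Take $\Delta$ from Proposition~\ref{prop:reduce} for this $f$.

We claim that if twins $C,C'$ have the same signature, then deleting $C'$ does not affect consistency. Take a solution of the network without $C'$. The order type that it gives to $(\partial C,c_1,\dots,c_e)$ is in the signature of $C'$. By (F2), there is an assignment that satisfies the constraints with primary variable in $C'$, gives $\partial C$ the same mbrs as our solution, and gives each $c_i'$ the mbr that $c_i$ has in our solution. Use its regions for $C'$. The constraints with primary variable in $C'$ then hold. Each remaining constraint has the form $z_i\ \delta\ c'_i$, and it holds because $z_i\ \delta\ c_i$ does. This proves the claim.

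While some variable has degree greater than $\Delta$, compute the pieces and the signatures of all light pieces with $e(C)\le\Delta$. This takes time $O(n^2)$ by Proposition~\ref{prop:dp}. By Proposition~\ref{prop:reduce}, two of these pieces are twins with the same signature, and we delete one of them. The graph still has no $F_k$ minor. After at most $n$ rounds all degrees are at most $\Delta$. Proposition~\ref{prop:dp}, applied to the set of all variables, then decides consistency.
\end{proof}

Forests omit the triangle $F_2$. So treewidth one is tractable, while treewidth two is NP-complete.

\section{Consistency Checking over Sets of Basic Relations}
We now allow arbitrary constraint graphs and restrict the relations.

The \emph{shape} of a basic relation is its $3\times3$ Boolean matrix with the zero rows and columns deleted. We write the rows from north to south, separated by slashes. A relation is \emph{thin} if its shape has one row or one column, and \emph{broad} otherwise. By (F1), a thin constraint between connected regions is equivalent to its box inequalities.

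A \emph{placement} of a broad relation is a choice of vertical and horizontal lines, its \emph{cuts}, that divide the plane into closed \emph{fields} corresponding to the entries of the shape. A region \emph{fits} the placement if its interior meets exactly the 1-fields. Placements are \emph{compatible} if one connected region fits all of them.

For a constraint $u\ \delta\ v$, the cuts are the edge lines of $\mbr(v)$ that separate two occupied rows or columns. If the box inequalities hold, these cuts cross the interior of $\mbr(u)$, and the constraint says that $u$ fits this placement. Conversely, if $a$ fits a placement of $\delta$, then $a\ \delta\ b$ for a rectangle $b$ with these cuts: put the other edges of $b$ far away.

Compatibility depends only on the order of the cuts. It also survives small perturbations of the cuts. Indeed, in the interior of a fitting region take a connected finite union of segments that meets the interior of every 1-field. It has positive distance from all 0-fields, so a thin closed neighbourhood of it fits all nearby placements.

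\subsection{A Sufficient Condition for Hardness}
For placements of two broad relations, we write $X$ for a strict linear order of their vertical cuts and $Y$ for a strict linear order of their horizontal cuts.

\begin{dfn}
Broad relations $\alpha,\beta$, possibly equal, \emph{clash} if there are orders $X_0,X_1,Y_0,Y_1$ such that $(X_0,Y_1)$ and $(X_1,Y_0)$ are compatible but $(X_0,Y_0)$ is not.
\end{dfn}

Clashing is invariant under the symmetries of the square.

\begin{prop}\label{prop:clash}
If $\alpha$ and $\beta$ clash, then $\rsat(\{N,E,\alpha,\beta,\ast\})$ is NP-hard.
\end{prop}
\begin{proof}
Choose the four orders so as to minimize the total number of pairs on which $X_0,X_1$ or $Y_0,Y_1$ disagree. Form a gadget from $z\ \alpha\ v$ and $z\ \beta\ v'$. Using Proposition~\ref{prop:ineq}, add every inequality between a cut of $v$ and a cut of $v'$ that is common to $X_0,X_1$ or common to $Y_0,Y_1$.

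Let $(X,Y)$ be compatible and satisfy these inequalities. We claim that $X=X_1$ or $Y=Y_1$. Otherwise $X$ disagrees with $X_0$ on fewer pairs than $X_1$ does, and $Y$ disagrees with $Y_1$ on no more pairs than $Y_0$ does. As $(X_0,Y_1)$ and $(X,Y)$ are compatible, minimality makes $(X_0,Y)$ compatible. But then $X_0,X_1,Y_0,Y$ witness a clash with fewer disagreements, since $Y\ne Y_1$. This proves the claim.

Choose vertical cuts $a,a'$ with $a<a'$ in $X_1$ and $a'<a$ in $X_0$. Choose horizontal cuts $c,c'$ with $c<c'$ in $Y_1$ and $c'<c$ in $Y_0$. Every solution of the gadget has $a\le a'$ or $c\le c'$, since otherwise a small perturbation would contradict the claim. Conversely, by (F2), the gadget has a solution for any prescribed values with $a<a'$, $c'<c$, and for any with $a'<a$, $c<c'$.

It is NP-complete to decide whether the vertices of a digraph can be split into two sets that each induce an acyclic subgraph \cite{Bokal+04}. Take a copy of the gadget for each vertex $i$. For each arc $(i,j)$ require $a_i'<a_j$ and $c_i'<c_j$.

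Given a solution, put $i$ in the first set if $a_i\le a_i'$, and in the second set otherwise. A directed cycle within either set would yield a number smaller than itself. Conversely, given a split, require $a_i<a_i'$, $c_i'<c_i$ on the first set and the reverse inequalities on the second. A cycle of inequalities among the $a_i,a_i'$ can use only vertices of the first set, and one among the $c_i,c_i'$ only vertices of the second. So there is no such cycle. Choose values satisfying all these inequalities and extend them to the gadgets.
\end{proof}

\subsection{Relations That Do Not Clash with Themselves}
We name the following broad shapes, together with their rotations and reflections.
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
full & all entries are 1 & \sh T & $010/111$,\ \ $010/010/111$\\
ring & $111/101/111$ & \sh X & $010/111/010$\\
\sh U & $101/111$,\ \ $101/101/111$ & \sh F & $100/111/010$\\
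\sh L & first column and last row & \sh Q & $011/111/010$
\end{tabular}
\end{center}
Full shapes and \sh L-shapes have two or three rows and two or three columns. The displayed \sh U-shapes \emph{open to the north}.

\begin{lemma}\label{lem:self}
A broad relation that does not clash with itself has one of these shapes.
\end{lemma}
\begin{proof}
Let $\delta$ be such a relation. Call an order \emph{aligned} if it arises by slightly perturbing two identical placements of $\delta$. Every pair $(X,Y)$ of aligned orders is compatible. We first prove the following.
\begin{quote}
($\dagger$) Suppose $\delta$ has three columns, and $(X_0,Y_1)$ is compatible, where $X_0$ puts both vertical cuts of the first placement to the west of those of the second. Then every row with middle entry 1 is $111$.
\end{quote}
If a row is $110$ or $010$, take an aligned $Y_0$ in which this row of the second placement lies inside the same row of the first. Its middle 1-field then lies in a 0-field of the first placement. So $(X_0,Y_0)$ is incompatible, and any aligned $X_1$ completes a clash. The row $011$ is symmetric. This proves ($\dagger$). The transposed statement holds as well.

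\emph{Case 1: two opposite corner entries are 1}, say the north-west and south-east ones. Put all cuts of the second placement to the east and south of those of the first. The north-west field of the second contains a copy of the shape cut out by the first, and the south-east field of the first contains a copy cut out by the second. The copies overlap. Their union, truncated to a large square, fits both placements. By ($\dagger$), every row or column of length three with middle entry 1 consists of 1s.

A $2\times2$ shape is full or an \sh L. A shape with two rows and three columns has a row $111$, and its other row is $111$, $101$, $100$ or $001$. So it is full, a \sh U or an \sh L, and the transposed case is the same. A $3\times3$ shape with centre 1 is full. One with centre 0 is a connected union of complete sides, hence an \sh L, a \sh U or the ring.

\emph{Case 2: otherwise.} Two adjacent corner entries are 0, say the eastern ones. Then there are three rows, and the last column has its only 1 in the middle. With two columns the shape is $10/11/10$, a \sh T. With three columns the centre is 1. The middle row is $111$ or $011$, and each other row is $110$, $100$ or $010$. Up to exchanging north and south, the connected shapes with no zero column are
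\begin{gather*}
110/111/010\ (\sh Q),\quad 100/111/100\ (\sh T),\quad 010/111/010\ (\sh X),\\
100/111/010\ (\sh F),\quad 110/011/010\ (\sh F),\\
110/111/110,\quad 110/111/100,\quad 110/011/110.
\end{gather*}
For the last three, put the centre field of the second placement in the interior of the middle eastern field of the first. The cells of the resulting $5\times5$ grid that lie in 1-fields of both placements are, respectively,
\[
\begin{matrix}11000\\11110\\11111\\11110\\11000\end{matrix}\qquad\qquad
\begin{matrix}11000\\11110\\11111\\11100\\10000\end{matrix}\qquad\qquad
\begin{matrix}11000\\01110\\00011\\01110\\11000\end{matrix}
\]
The first placement groups the rows as $1|234|5$ and the columns as $1|2|345$. The second groups the rows as $12|3|45$ and the columns as $123|4|5$. Each displayed set is connected and meets every 1-field of both placements. All three shapes have a row $110$, so ($\dagger$) excludes them.
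\end{proof}

\subsection{The Tractable Classes}
Call the shapes \sh L, \sh T, \sh X, \sh F and \sh Q \emph{notched}. In a placement of such a shape, the 0-fields form disjoint closed quadrants, its \emph{notches}. Each notch has an \emph{apex} and an \emph{orientation} $NE$, $NW$, $SW$ or $SE$, and no orientation occurs twice. For example, the $NE$ notch with apex $(x,y)$ is $[x,\infty)\times[y,\infty)$.

The notch of an \sh L and the two-field notch of an \sh F are called \emph{exposed}. The \emph{pivot} of a \sh Q is the point common to four of its 1-fields. A notched shape is \emph{anchored} if it has an $SW$ notch, with apex $(x_0,y_0)$ say, and each of its apexes $(x,y)$ satisfies $x\le x_0$ or $y\le y_0$.

The only anchored \sh Q is $011/111/010$. An exposed notch of an anchored shape has orientation $NE$ or $SW$. Indeed, if an \sh F has an $SW$ notch and an exposed $NW$ or $SE$ notch, then their apexes are the lower left and upper right corners of its centre field.

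\begin{dfn}\label{dfn:classes}
Each of the following classes consists of all thin relations and all relations with the shapes listed.
\begin{itemize}
\item $\mathcal R$: the full shapes.
\item $\mathcal O$: the ring, and the full shapes other than the $3\times3$ one.
\item $\mathcal U$: the \sh U-shapes opening to the north, and the full shapes with two columns.
\item $\mathcal A$: all shapes \sh T and \sh X, and the shapes \sh L and \sh F whose exposed notch has orientation $NE$ or $NW$.
\item $\mathcal Q_o$, for $o\in\{NE,SW\}$: the anchored shapes whose exposed notch, if there is one, has orientation $o$.
\end{itemize}
Rotations by multiples of $90^\circ$ give $1+1+4+4+8=18$ classes.
\end{dfn}

\begin{prop}\label{prop:notch}
Consider finitely many placements of notched shapes, and a rectangle $B$ whose interior is crossed by all their cuts. Some connected region with mbr $B$ fits all the placements if and only if
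\begin{itemize}
\item[(i)] any two notches of different orientations are disjoint, and
\item[(ii)] no pivot lies in a notch.
\end{itemize}
In particular, (i) and (ii) characterize compatibility.
\end{prop}
\begin{proof}
Let $a$ be such a region. Two intersecting notches of adjacent orientations would cover a strip along one side of $B$, contradicting $\mbr(a)=B$. If two notches of opposite orientations intersect, the complement of their union consists of two disjoint open quadrants with apexes in $B^\circ$. The connected set $a^\circ$ would lie in one of them, again contradicting $\mbr(a)=B$. A notch containing a pivot contains one of the four 1-fields around it. So (i) and (ii) are necessary.

Conversely, let $\Omega$ be $B^\circ$ with all notches removed. By (i), every vertical or horizontal line crossing $B^\circ$ meets the open set $\Omega$ in a nonempty interval. A partition of $\Omega$ into two nonempty open sets would thus project to such a partition of an interval. So $\Omega$ is connected, and its closure $a$ is a connected region with mbr $B$ whose interior misses all notches.

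Consider one of the placements, with $p$ rows and $q$ columns. The fields met by $a^\circ$ form a connected set of 1-fields that meets every row and column. Such a set has at least $p+q-1$ members. The shapes \sh L, \sh T, \sh X and \sh F have exactly that many 1-fields, so all are met. In a \sh Q, the four fields around the pivot are met by (ii). Each of its other two 1-fields is the only one in its row or column.
\end{proof}

\begin{lemma}\label{lem:easy}
For each class $\mathcal S$ of Definition~\ref{dfn:classes}, $\rsat(\mathcal S\cup\{\ast\})$ is in P.
\end{lemma}
\begin{proof}
We reduce to a system of inequalities $<$ and $\le$ between endpoints, which can be solved in polynomial time \cite{vanBeek92}. Start with $x^-(u)<x^+(u)$ and $y^-(u)<y^+(u)$ for all $u$, and the box inequalities of all constraints.

For $\mathcal R$, $\mathcal O$ and $\mathcal U$ this is enough. Given a solution of the system, realize each variable in its rectangle as follows: by the whole rectangle for $\mathcal R$, by a thin frame along all four sides for $\mathcal O$, and by a thin frame along the west, south and east sides for $\mathcal U$.

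For $\mathcal A$ and $\mathcal Q_o$ we must also express, for each $u$, conditions (i) and (ii) for the broad constraints with primary variable $u$. Disjointness of two notches of adjacent orientations is one strict inequality between their apexes. Add all these inequalities.

They imply that notches of opposite orientations are disjoint too. In our classes, at least one of two opposite notches is not exposed. Suppose it is an $NE$ notch with apex $(x,y)$; the other orientations are symmetric. Inspection of \sh T, \sh X, \sh F and \sh Q shows that the same placement has an $SE$ notch whose apex has abscissa at most $x$, or an $NW$ notch whose apex has ordinate at most $y$. An $SW$ notch disjoint from that notch is disjoint from the given one. So (i) holds, and this settles $\mathcal A$, which contains no \sh Q.

For $\mathcal Q_o$, let $(\xi,\eta)$ be a pivot. Its \sh Q has an $SE$ notch whose apex has abscissa $\xi$, and an $NW$ notch whose apex has ordinate $\eta$. If another placement has its $SW$ apex at $(x_0,y_0)$, then (i) gives $x_0<\xi$ and $y_0<\eta$. That placement is anchored. So for each of its apexes $(x,y)$, one of the comparisons $x<\xi$, $y<\eta$ is already forced, and the shape tells us which. The condition that the pivot avoids this notch is therefore either automatic or one strict inequality. Add these inequalities and apply Proposition~\ref{prop:notch}.
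\end{proof}

\begin{lemma}\label{lem:pairs}
If no two broad members of $\mathcal S\subseteq\mathcal B_{dir}$, equal or distinct, clash, then $\mathcal S$ is contained in a class of Definition~\ref{dfn:classes}.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:self}, only the named shapes occur. We exhibit five kinds of clashes between them.

For the first three, let $\alpha$ be full, the ring or a \sh U. To \emph{insert} $\alpha$ in a field of $\beta$ is to place all crossing points of its cuts in the interior of that field. The column of the field determines $X$, and its row determines $Y$. So there is a clash if one field gives an incompatible insertion, while some field in its row and some field in its column give compatible ones.

Insertion in a 1-field is compatible if $\alpha$ is full or the ring. It is also compatible for a \sh U, provided that the 1-fields of $\beta$ met from the chosen field in the direction of the opening are consecutive. In each case, take the union of the 1-fields of $\beta$ in a large square and remove the 0-fields of $\alpha$. This removes nothing, a small box, or a narrow half-strip that can be bypassed within the chosen field.

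\emph{(1) $\alpha$ clashes with every notched $\beta$.} All corner entries of $\alpha$ are 1. Insertion in a corner 0-field of $\beta$ puts a corner field of $\alpha$ inside it, so it is incompatible. The 1s in each row and column of $\beta$ are consecutive, so insertion in any 1-field is compatible.

\emph{(2) A \sh U-shape $\beta$ opening to the north clashes with the ring, with full shapes having three columns, and with \sh U-shapes opening in other directions.} Insert $\alpha$ in the middle northern field of $\beta$. If $\alpha$ is a \sh U opening to the east, the two removed half-strips cut off what remains of its north-east field from its other fields. A \sh U opening to the west is symmetric. In the other cases, the middle northern 1-field of $\alpha$ lies in a 0-field of $\beta$. So this insertion is incompatible. Insertion in the middle southern field is compatible. So is insertion in the north-east field, or in the north-west field if $\alpha$ opens to the west.

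\emph{(3) The full $3\times3$ shape clashes with the ring.} Its insertion in the centre of the ring is incompatible.

If $\mathcal S$ has no notched member, (2) and (3) place it in $\mathcal R$, in $\mathcal O$ or in a rotation of $\mathcal U$. Otherwise, by (1), all its broad members are notched, and Proposition~\ref{prop:notch} applies.

\emph{(4) Shapes with exposed notches of opposite orientations clash.} Let these be an $NE$ notch of $\alpha$ and an $SW$ notch of $\beta$. Put both apexes at the origin, with parallel cuts of each placement at distance one. The other notches of $\alpha$, if any, are
\[
SW\text{ at }(0,-1),\ SE\text{ at }(1,-1),\quad\text{or}\quad SW\text{ at }(-1,0),\ NW\text{ at }(-1,1).
\]
The possibilities for $\beta$ are the images of these under a half-turn. Apart from the two exposed notches, any two notches of different orientations have positive distance. Shift $\beta$ by $(\pm\varepsilon,\pm\varepsilon)$ for small $\varepsilon>0$. Only the shift $(\varepsilon,\varepsilon)$ is incompatible, which gives a clash.

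\emph{(5) The shape $011/111/010$ clashes with every notched $\beta$ that is not anchored.} Take an apex $(x,y)$ of $\beta$, strictly to the north-east of its $SW$ apex if it has one. Put the pivot of the \sh Q at $(x\pm\varepsilon,y\pm\varepsilon)$, and its other two cuts far to the west and south. Condition (i) holds in all four positions, and a pivot of $\beta$ lies in no notch. Exactly one of the four positions puts the pivot of the \sh Q in a notch. This gives a clash.

By (4), the exposed notches in $\mathcal S$ use at most two orientations, and these are not opposite. If $\mathcal S$ has no \sh Q, it therefore lies in a rotation of $\mathcal A$. Otherwise rotate so that it contains $011/111/010$. By (5), all its broad members are anchored. Their exposed notches have orientation $NE$ or $SW$, and by (4) only one of these occurs. So $\mathcal S$ lies in $\mathcal Q_{NE}$ or $\mathcal Q_{SW}$.
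\end{proof}

\begin{thm}\label{thm:relations}
Let $\mathcal S$ be a set of basic CDC relations containing $N$ and $E$. Over connected regions, $\rsat(\mathcal S\cup\{\ast\})$ is in P if $\mathcal S$ is contained in one of the eighteen classes of Definition~\ref{dfn:classes}, and is NP-complete otherwise. In the latter case, $N$, $E$ and at most two further members of $\mathcal S$ already give NP-completeness.
\end{thm}
\begin{proof}
The first assertion is Lemma~\ref{lem:easy}. If $\mathcal S$ lies in none of the classes, Lemma~\ref{lem:pairs} gives clashing relations $\alpha,\beta\in\mathcal S$, and Proposition~\ref{prop:clash} applies.
\end{proof}

No class of Definition~\ref{dfn:classes} contains another. The full $3\times3$ shape, the ring and each \sh U belong to one class only. The rotations of $\mathcal A$ are identified by \sh X and their \sh L-shapes, and those of $\mathcal Q_o$ by their \sh Q and their \sh F-shapes. So unless $\mathrm P=\mathrm{NP}$, all eighteen are maximal tractable subsets of $\mathcal B_{dir}$. The class $\mathcal R$ consists of the 36 rectangular relations. The class $\mathcal A$ has 62 members: 27 thin relations, 18 of shape \sh L, 12 of shape \sh T, four of shape \sh F and one of shape \sh X.

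\section{The Consistency Problem in CDC$_d$}
The results on constraint graphs do not depend on connectedness. The rectangular constraints in a link imply their box inequalities for arbitrary regions. Apart from this, the proof of Lemma~\ref{lem:sound} uses only that $z$ is bounded and regular closed, while Lemma~\ref{lem:complete} supplies a solution that is valid in both calculi. In Section~5 it suffices to admit all 511 relations, and to allow disconnected unions of cells in the local tests of Proposition~\ref{prop:dp}. This proves the following.

\begin{thm}
Theorems~\ref{thm:fan} and~\ref{thm:minor} also hold for basic CDC$_d$ networks.
\end{thm}

The proof of Theorem~\ref{thm:relations} does use connectedness, and we make no corresponding claim for CDC$_d$.

\section{Conclusion}
We have shown that consistency of incomplete basic CDC networks is NP-complete already on fans. Unless $\mathrm P=\mathrm{NP}$, the tree decomposition methods that succeed for the Interval Algebra and RCC8 therefore have no general counterpart for the CDC. A minor-closed class of constraint graphs gives a cubic-time problem if it omits a fan, and an NP-complete problem otherwise. For connected regions, we have also determined the complexity of every set of basic relations that contains $N$ and $E$. It remains to classify the other sets of basic relations, and those of CDC$_d$. The constant in the cubic algorithm grows very quickly with the excluded fan, and a better bound would be needed for practical use.

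\end{document}
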